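# Irreducible Error and Minimax Rates for Ordinal Regression under Inversely Decaying Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Under inversely decaying label noise, rank $i$ out of $K$ is recorded as rank $j\ne i$ with probability $\rho/|i-j|$. The existing guarantee for this model grows with the inverse of the noise matrix, which fails to exist at $\lceil K/2\rceil$ admissible values of $\rho$. For known $\rho$, we determine the minimax excess mean absolute error up to absolute constants. The result covers every $K$, every admissible $\rho$ and every sample size $n\ge d$, in the worst case over classes whose level sets have VC dimension at most $d$. At the $r$-th smallest $\rho$ that makes the matrix singular, the rate is $K\sqrt{d/n}+K^{-1/2}r^{-1/3}$. Some error is therefore irreducible, but it vanishes as the number of ranks grows. Near such a $\rho$, the second term passes from a plateau through an $n^{-1/4}$ phase to an $n^{-1/2}$ phase. A truncated loss correction attains the rate, whereas the unbiased correction can lose $\Omega(K)$. If $\rho$ may depend on the true rank, the worst irreducible error is $\Theta(K/\log K)$.

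## 1 Introduction

An ordinal regression model assigns one of $K$ ordered ranks to each example, and it is usually judged by mean absolute error (MAE). Ratings, ages and severity grades are typical targets. They often come from annotators, who confuse nearby ranks more readily than distant ones.

Garg and Manwani [3] model such mistakes by *inversely decaying noise*. Following [7, 9], they remove the bias of the training loss by applying the inverse of the noise matrix $\mathbf N$. Their generalization bound, stated for surrogate losses, carries the factor $M=\max_i\sum_j|\mathbf N^{-1}_{(i,j)}|$. For MAE and VC classes, the same argument gives excess risk $O(KM\sqrt{d/n})$. They ensure invertibility by assuming that each label survives with probability above one half. We ask how far this guarantee can be improved over the whole range of their model.

General results on noisy labels do not settle the question. Van Rooyen and Williamson [12] give upper bounds through the size of the corrected loss and lower bounds through a contraction coefficient. The two need not match. They observe that a non-invertible corruption can force positive regret, and then restrict attention to invertible ones. Zhu et al. [13] obtain irreducible errors for the zero-one loss over families of instance dependent noise. Recent work on noisy ranks, such as [4], develops training methods.

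Our analysis draws on three existing ideas. The matrix with entries $1/|i-j|$ appears in integrable spin chains, where its harmonic number spectrum is known [2, eqs. (2.6), (2.12)]. Its eigenvectors are the discrete Chebyshev polynomials, whose asymptotics are studied in [8]. We prove the uniform estimates we need by a discrete Liouville–Green argument. Finally, trading bias against the size of an approximate inverse is familiar from linear functional estimation [1] and population recovery [6].

### Contributions

1. We prove a minimax lower bound on excess MAE for every known, admissible $\rho$. It holds for all learners, in the worst case over classes of a given dimension.
2. We match it up to an absolute constant with a truncated loss correction.
3. We show that the irreducible error at the $r$-th singular rate is $\Theta(K^{-1/2}r^{-1/3})$, already for linear threshold models.
4. We show that class conditional rates raise the worst irreducible error to $\Theta(K/\log K)$.

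We are not aware of earlier matching MAE bounds at or near the singular rates of this model.

## 2 Ordinal Regression

Let $D$ be a distribution on $\mathcal X\times[K]$, with $K\ge2$. The risk of $f:\mathcal X\to[K]$ is $R_D(f)=\mathbb E|f(\mathbf x)-y|$. As in [5], we view $f$ through the $K-1$ binary classifiers $\mathbb I\{f(\mathbf x)>a\}$.

A class $\mathcal F$ has *dimension at most $d$* if, for each $a$, the sets $\{f>a\}$, $f\in\mathcal F$, have VC dimension at most $d$. For example, the linear threshold models
$$f(\mathbf x)=1+\sum_{a=1}^{K-1}\mathbb I\{\langle\mathbf w,\mathbf x\rangle+b_a>0\},\qquad b_1\ge\dots\ge b_{K-1},$$
on $\mathbb R^d$ have dimension at most $d+1$. We make the usual measurability assumptions.

Throughout, $n\ge d\ge1$, $\varepsilon=\sqrt{d/n}$ and $H_k=\sum_{j=1}^k1/j$, with $H_0=0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. For $u\in\mathbb R^K$, we write $Su(a)=\sum_{i\le a}u(i)$. We write $u^*(s)$ for the $s$-th largest absolute entry of $u$, with $u^*(s)=0$ for $s>K$. We use the matrices $\mathbf L_{(a,y)}=|a-y|$ and $\mathbf G_{(a,y)}=\operatorname{sign}(a-y)$, and the standard basis vectors $e_y$.

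## 3 Label Noise Setting

The learner sees $n$ independent pairs $(\mathbf x,\tilde y)$, where $P(\tilde y=j\mid y=i,\mathbf x)=\mathbf N_{(i,j)}$. It knows $\mathbf N$ and $\mathcal F$. It may randomize, and it may output a predictor outside $\mathcal F$. We study
$$\mathcal E(\mathbf N,d,n)=\sup_{\mathcal F:\ \dim\mathcal F\le d}\ \inf_{\hat f}\ \sup_D\Big[\mathbb E R_D(\hat f)-\inf_{f\in\mathcal F}R_D(f)\Big].$$

### 3.1 Inversely Decaying Noise

In the *class conditional* model of [3], $\mathbf N_{(i,j)}=\rho_i/|i-j|$ for $j\ne i$, and $\mathbf N_{(i,i)}=1-\rho_i(H_{i-1}+H_{K-i})$. Except in Theorem 4, we consider the *uniform* model $\rho_i=\rho$. The rate $\rho$ is *admissible* when $\mathbf N$ is nonnegative, that is, when
$$0\le\rho\le\big(H_{\lfloor (K-1)/2\rfloor}+H_{\lceil (K-1)/2\rceil}\big)^{-1}.$$

**Example 1.** For $K=4$ and $\rho=1/3$,
$$\mathbf N=\frac1{18}\begin{bmatrix}7&6&3&2\\6&3&6&3\\3&6&3&6\\2&3&6&7\end{bmatrix}.$$
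The clean label distributions $(\frac23,0,0,\frac13)$ and $(\frac13,\frac13,\frac13,0)$ both become $(16,15,12,11)/54$. Their medians are 1 and 2, and missing the median costs at least $1/3$. Every learner therefore has excess risk at least $1/6$ on one of them.

### 3.2 Properties of the Noise Matrix

Let $\phi_0,\dots,\phi_{K-1}$ be the polynomials orthonormal for counting measure on $[K]$, with $\deg\phi_k=k$. Put $w_i=i(K-i)$ and $\psi_k=\mathbf L\phi_k$. The next lemma collects classical facts, and Appendix A gives a short proof.

**Lemma 1.**

- (a) $\mathbf N\phi_k=\lambda_k\phi_k$, where $\lambda_k=1-2\rho H_k$.
- (b) $\langle\mathbf G\phi_k,\phi_l\rangle=0$ unless $|k-l|=1$.
- (c) For $1\le i<K$, we have $w_i(\phi_k(i+1)-\phi_k(i))=-k(k+1)S\phi_k(i)$. For every $u\in\mathbb R^K$,
$$\sum_{i<K} w_i(u(i+1)-u(i))^2=\sum_k k(k+1)\langle u,\phi_k\rangle^2.$$

Let $m$ be the largest index minimizing $|\lambda_k|$, and put $\lambda=\lambda_m$ and $r=K-m$. Part (a) has the following consequences.

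- For admissible $\rho$, we have $m\ge\max\{1,K/2-1\}$.
- The admissible rates at which $\mathbf N$ is singular are exactly $\rho=1/(2H_{K-r})$, for $r=1,\dots,\lceil K/2\rceil$.
- We have $M\ge1/|\lambda|$. For $\rho\ge1/(2H_{K-1})$, the eigenvalues reach zero in steps of size $2\rho/k$, so $M\gtrsim K\log K$.

We also need the shape of the high degree eigenvectors. Each has width of order $W$ and a peak of length $h$ and height $A$, defined as follows.

**Lemma 2.** *There is an absolute constant $K_0$ such that the following holds for $K\ge K_0$ and $K/4\le k<K$. Put*
$$W=\sqrt{K(K-k)},\qquad h=W(K-k)^{-2/3},\qquad A=(Wh)^{-1/4}.$$

- *(a) For every integer $s\ge1$,*
$$\phi_k^*(s)+\psi_k^*(s)\lesssim\min\{A,\ (Ws)^{-1/4},\ Ws^{-3/2}\}.$$
*Also $\|S\phi_k\|_\infty\lesssim A$ and $\|\phi_k\|_1\lesssim\sqrt W$.*
- *(b) For each $s\in[h,W]$ there is an interval $I\subseteq[K]$, within distance $2W$ of $(K+1)/2$, such that $|I|\asymp s$ and $\sum_{i\in I}|\phi_k(i)|\gtrsim s(Ws)^{-1/4}$.*

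The proof is in Appendix B. Outside that appendix, $W,h,A,\phi,\psi$ refer to $k=m$.

## 4 Limits of Robust Ordinal Regression

Define
$$t=\frac{WA\,\varepsilon}{|\lambda|}=\frac{K^{1/4}r^{5/12}}{|\lambda|}\sqrt{\frac dn},\qquad 
\Gamma=K\sqrt{\frac dn}+\frac{\min\{t,\ t^{1/2},\ r^{1/6}\}}{\sqrt{Kr}},$$
with $t=\infty$ when $\lambda=0$. Theorems 1 and 2 together give $\mathcal E(\mathbf N,d,n)\asymp\Gamma$.

### 4.1 Lower Bound

**Theorem 1.** *For uniform inversely decaying noise with any admissible $\rho$, we have $\mathcal E(\mathbf N,d,n)\gtrsim\Gamma$. This holds even if $\mathcal F$ is required to contain a Bayes optimal predictor for $D$.*

The proof is in Appendix D. The first term of $\Gamma$ is the rate without noise. The second comes from perturbing the clean label distribution in a direction that $\mathbf N$ nearly annihilates.

### 4.2 Truncated Loss Correction

We invert $\mathbf N$ on every eigenvector except $\phi$, using
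$$\mathbf P=\sum_{k\ne m}\lambda_k^{-1}\phi_k\phi_k^T.$$
The loss vector $\mathbf Le_a$ of prediction $a$ has component $\psi(a)$ along $\phi$. We invert this component only for the predictions where it is largest.

Write $\psi=\psi^{\rm hi}+\psi^{\rm lo}$, where $\psi^{\rm hi}$ keeps the $s$ entries of largest absolute value and
$$s=\begin{cases}K,&t\le1,\\ \lfloor W/t^2\rfloor,&1<t\le r^{1/3},\\0,&t>r^{1/3}.\end{cases}$$
Let $\sigma$ be proportional to $\operatorname{sign}\phi$ within distance $2W$ of $(K+1)/2$ and zero elsewhere, scaled so that $\langle\sigma,\phi\rangle=1$. The corrected loss is
$$\tilde l(a,\cdot)=\mathbf P\mathbf Le_a-\psi^{\rm lo}(a)\,\mathbf P\sigma+\lambda^{-1}\psi^{\rm hi}(a)\,\phi, \tag{1}$$
where the last term is omitted if $s=0$. Since $\mathbf{NP}=\mathbf I-\phi\phi^T$,
$$\mathbb E[\tilde l(a,\tilde y)\mid y]=|a-y|-\psi^{\rm lo}(a)\sigma(y). \tag{2}$$
For $s=K$, this is the unbiased estimator of MAE.

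**Theorem 2.** *Consider uniform inversely decaying noise with known, admissible $\rho$. Let $\mathcal F$ have dimension at most $d$, and let $\hat f$ minimize the empirical average of $\tilde l(f(\mathbf x),\tilde y)$ over $\mathcal F$. Then, for every $D$,*
$$\mathbb E R_D(\hat f)-\inf_{f\in\mathcal F}R_D(f)\lesssim\Gamma.$$

The proof is in Appendix E. The theorem fails without truncation.

**Example 2.** Let $K\ge4$. Take a single instance whose clean label is always 1, and allow every prediction. Fix $K$ and $n$, and let $\rho$ increase to $1/(2H_{K-1})$. Here
$$\phi(i)\propto(-1)^i\binom{K-1}{i-1},\qquad \psi(a)\propto(-1)^a\binom{K-3}{a-2}.$$
The unbiased empirical risk of $a$ is $\lambda^{-1}\psi(a)\bar\phi$ plus a bounded term, where $\bar\phi$ is the sample mean of $\phi(\tilde y)$. In the limit no value of $\phi(\tilde y)$ has probability above $2/3$, so $\bar\phi\neq0$ with probability at least $1/3$. On that event the minimizer is eventually a global maximum or minimum of $\psi$, and hence at least $(K-1)/2$. The expected excess risk thus has lower limit at least $(K-3)/6$. Theorem 2 gives $O(K/\sqrt n+K^{-1/2})$.

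### 4.3 Irreducible Error

**Theorem 3.** *Let $\rho=1/(2H_{K-r})$ with $1\le r\le\lceil K/2\rceil$. For linear threshold models on $\mathbb R^d$, the minimax excess MAE under uniform inversely decaying noise with this known rate is*
$$\Theta\big(K\sqrt{d/n}+K^{-1/2}r^{-1/3}\big).$$

The proof is in Appendix F. The irreducible term is measured in ranks, without dividing by $K$. It falls from order $K^{-1/2}$ at the smallest singular rate to order $K^{-5/6}$ at the largest.

### 4.4 Class Conditional Rates

Non-symmetric noise is raised as a question for further study in [3]. In the worst case it behaves very differently.

**Theorem 4.** *For every admissible class conditional inversely decaying matrix,*
$$\mathcal E(\mathbf N,d,n)\le 2K/H_{K-1}+O(K\varepsilon).$$
*For some such matrix, $\mathcal E(\mathbf N,d,n)\ge\lfloor K/2\rfloor/(6H_{K-1})$ for all $n$.*

The proof is in Appendix G. The upper bound is achieved by ignoring the noise.

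### 4.5 Discussion

Uniform inversely decaying noise costs only a constant factor whenever $|\lambda|\ge K^{-5/4}r^{-1/12}$. The same is true for every admissible $\rho$ as long as $n\le dK^3$. Thus $M$ can overstate the cost by an unbounded factor.

No multiplicative factor describes the remaining cases. For small nonzero $\lambda$, the second term of $\Gamma$ first stays at $K^{-1/2}r^{-1/3}$. It then decays as $n^{-1/4}$ while $n$ grows by a factor $r^{2/3}$, and as $n^{-1/2}$ afterwards.

## 5 Conclusions and Future Work

We have determined, up to absolute constants, the worst case minimax excess MAE under uniform inversely decaying noise with a known rate. Our upper bound is statistical, and we do not give an efficient way to minimize (1). Near a singular rate, our lower bound uses a worst case class, so particular classes may admit faster rates there. Finding those rates, and treating an estimated $\rho$, are left open.

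## A Proof of Lemma 1

We have $\mathbf Gu(i)=2Su(i)-u(i)-\sum_ju(j)$. Hence $\mathbf G$ maps $i^l$ to a polynomial with leading term $2i^{l+1}/(l+1)$. Since $\mathbf G$ is antisymmetric, (b) follows.

Write $\mathbf N=\mathbf I-\rho\mathbf T$. For $u(i)=i^k$,
$$\mathbf Tu(i)=\sum_{j\ne i}\frac{i^k-j^k}{|i-j|}=\sum_{l=0}^{k-1}i^{k-1-l}\sum_j\operatorname{sign}(i-j)j^l .$$
This polynomial has leading term $2H_ki^k$. A symmetric operator that preserves the polynomials of degree at most $k$, for every $k$, is diagonal in the basis $(\phi_k)$. This proves (a).

The same reasoning applies to
$$u\mapsto w_{i-1}(u(i)-u(i-1))-w_i(u(i+1)-u(i)). \tag{3}$$
This operator is symmetric because $w_0=w_K=0$. It maps $i^k$ to a polynomial with leading term $k(k+1)i^k$, so its eigenvalue on $\phi_k$ is $k(k+1)$. Partial sums of the eigenvalue equation give the first identity in (c), and the quadratic form gives the second. ∎

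## B Proof of Lemma 2

In this proof $\phi_i$ denotes $\phi_k(i)$, and $\Phi_i$ denotes $S\phi_k(i)$, so $\Phi_0=\Phi_K=0$. Put
$$\kappa=k(k+1),\quad x_i=i-\tfrac{K+1}2,\quad T^2=\tfrac{K^2-\kappa}4,\quad v_i=w_i-\tfrac\kappa4=T^2-(i-\tfrac K2)^2.$$
Then $\kappa\asymp K^2$, $W^2/4\le T^2\le W^2/2$ and $v_{i-1}-v_i=2x_i$. Also $h\ge K^{1/3}$ and $(Wh)^{3/2}=KW$. Since $|\phi_i|=|\phi_{K+1-i}|$, it suffices to study $i\ge i_0=\lceil K/2\rceil$.

**Step 1: an energy identity.** By Lemma 1(c),
$$\kappa\le2\sum_i(w_{i-1}+w_i)\phi_i^2=K^2-1-4\sum_ix_i^2\phi_i^2,$$
and therefore
$$\sum_ix_i^2\phi_i^2\le T^2. \tag{4}$$
Any $s\ge2$ indices have $\sum x_i^2\gtrsim s^3$, so $\phi^*(s)\lesssim Ws^{-3/2}$. The case $s=1$ is trivial. Cauchy–Schwarz with weights $1+x_i^2/W^2$ gives $\|\phi\|_1\lesssim\sqrt W$.

Let $c_i=(\Phi_{i-1}+\Phi_i)/2$ and $\gamma_i=1-\kappa/(2w_i)$. For $i<K$, Lemma 1(c) gives
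$$\phi_{i+1}=\gamma_i\phi_i-\frac\kappa{w_i}c_i,\qquad c_{i+1}=\gamma_ic_i+\frac{v_i}{w_i}\phi_i. \tag{5}$$
Since $\gamma_i^2+\kappa v_i/w_i^2=1$,
$$Q_i:=v_i\phi_i^2+\kappa c_i^2=v_i\phi_{i+1}^2+\kappa c_{i+1}^2. \tag{6}$$
The first expression also defines $Q_K$, and $Q_K=0$ because $c_K=-\phi_K/2$. Telescoping gives
$$Q_i=\sum_{l>i}2x_l\phi_l^2. \tag{7}$$
So $Q_i$ is nonincreasing for $i\ge i_0$, and $Q_{i_0}=\sum_i|x_i|\phi_i^2\le T$.

For $|x_i|\le T/2$, equation (6) and symmetry give $\phi_i^2\le2Q_{i_0}/T^2$. The other indices contribute at most $2Q_{i_0}/T$ to $\sum\phi_i^2=1$. Hence $Q_{i_0}\asymp W$.

**Step 2: the size of the energy.** For $s\in[h,W]$, let $j(s)\ge i_0$ be the last index with $v_j\ge Ws/8$. While $v_i\ge0$, its steps are $O(W)$. Since $s\ge K^{1/3}$, we get $v_{j(s)}=(1+o(1))Ws/8$ uniformly. Also $x_l\gtrsim W$ for $l>j(s)$, because there $v_l<T^2/2$. We claim that
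$$Q_i\asymp\sqrt{v_i}\qquad(i_0\le i\le j(h)). \tag{8}$$

Put
$$\xi_i=v_i^{1/4}\phi_i+\mathrm i\,v_i^{-1/4}\sqrt\kappa\,c_i.$$
Then $|\xi_i|^2=Q_i/\sqrt{v_i}$ and $|\xi_{i_0}|\asymp1$. For $i_0\le i<j(h)$, define $\theta_i\in(0,\pi)$ by $\cos\theta_i=\gamma_i$, so that $\sin\theta_i=\sqrt{\kappa v_i}/w_i$. Let
$$\tau_i=\tfrac14\log(v_i/v_{i+1})\asymp(v_i-v_{i+1})/v_i\lesssim W/v_i=o(1).$$
Equation (5) becomes
$$\xi_{i+1}=\zeta_i\cosh\tau_i-\bar\zeta_i\sinh\tau_i,\qquad\zeta_i=e^{\mathrm i\theta_i}\xi_i.$$
In particular no $\xi_i$ vanishes. With $\omega_i=\xi_i/\bar\xi_i$, we obtain
$$\log\frac{|\xi_{i+1}|}{|\xi_i|}=-\tau_i\operatorname{Re}(e^{2\mathrm i\theta_i}\omega_i)+O(\tau_i^2),\qquad\omega_{i+1}=e^{2\mathrm i\theta_i}\omega_i+O(\tau_i).$$
Set $g_i=\tau_i/(1-e^{-2\mathrm i\theta_i})=\frac{\tau_i}2(1-\mathrm i\cot\theta_i)$. Combining the two equations,
$$\log\frac{|\xi_{i+1}|}{|\xi_i|}=-\operatorname{Re}\big[g_i(\omega_{i+1}-\omega_i)\big]+O(|g_i|\tau_i). \tag{9}$$

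The sequence $\tau_i$ is monotone because $\log v_i$ is concave. The sequence $\cot\theta_i=(v_i-\kappa/4)/\sqrt{\kappa v_i}$ is also monotone, and it is $O(K/\sqrt{v_i})$. So the maximum and the total variation of $(g_i)$ are $O(KW(Wh)^{-3/2})=O(1)$. Since $|\omega_i|=1$, summation by parts bounds every partial sum of the first term in (9) by $O(1)$. For the second term,
$$\sum_i|g_i|\tau_i\lesssim KW\sum_i(v_i-v_{i+1})v_i^{-5/2}\lesssim KW(Wh)^{-3/2}=1.$$
This proves (8). By (6), it follows that
$$|\phi_i|\lesssim v_i^{-1/4}\qquad(i_0\le i\le j(h)). \tag{10}$$

**Step 3: upper bounds for $\phi$.** There are $O(h)$ indices $i\ge j(h)$ with $v_i\ge0$. For each of them, (6)–(8) give
$$|\phi_i+\phi_{i+1}|=2|c_{i+1}-c_i|\lesssim(Wh)^{1/4}/K=A/h.$$
Together with (10), this shows $|\phi_i|\lesssim A$ up to and including the first index with $v_i<0$.

Take a maximizer $i$ of $|\phi_i|$ with $x_i\ge0$. The eigenvalue equation for (3) gives $\kappa\le2(w_{i-1}+w_i)$. Thus $v_{i-1}+v_i\ge0$, and so $v_{i-1}\ge0$. The maximizer is therefore among the indices already covered, and $\|\phi\|_\infty\lesssim A$.

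The bound $\phi^*(s)\lesssim(Ws)^{-1/4}$ follows from the other two bounds unless $h\le s\le W$. In that range, (10) proves it for entries in $[i_0,j(s)]$. By (7) and (8),
$$\sum_{l>j(s)}\phi_l^2\lesssim Q_{j(s)}/W\lesssim\sqrt{s/W}.$$
Either one of the $s$ largest entries lies in $[i_0,j(s)]$ or its mirror image, or $s\,\phi^*(s)^2\lesssim\sqrt{s/W}$. Both cases give the bound.

**Step 4: upper bounds for $\Phi$ and $\psi_k$.** Lemma 1(c) gives $|\Phi_i|\lesssim A$. We have $\psi_k(1)=0$ by orthogonality, and $\psi_k(a+1)-\psi_k(a)=2\Phi_a$. Lemma 1(c) and summation by parts give
$$\psi_k(a)=-\frac2\kappa\Big[w_{a-1}\phi_a+2\sum_{i<a}x_i\phi_i\Big].$$
Another summation by parts bounds the last sum by $O(KA)$. Hence $|\psi_k(a)|\lesssim|\phi_a|+A/K$. For $s\le K$, the term $A/K$ is at most each of the three bounds in (a). This completes (a).

**Step 5: the intervals.** By (8), there is an absolute constant $B\ge2$ such that $Q_{j(Bs)}\ge2Q_{j(s)}$ whenever $h\le s\le W/B$. For such $s$, take $I=(j(Bs),j(s)]$. On $I$ we have $x_l\asymp W$, so $|I|\asymp s$. Equation (7) gives $\sum_I\phi_l^2\gtrsim\sqrt{s/W}$. Dividing by the bound $|\phi_l|\lesssim(Ws)^{-1/4}$ from (10) proves (b) in this case.

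If $h\le W/B<s$, use the interval for $W/B$. If $h>W/B$, then $s\asymp h\asymp W$, and we take $I=\{i:|x_i|\le2T\}$. By (4), $\sum_I\phi_i^2\ge3/4$, and we divide by $\|\phi\|_\infty\lesssim W^{-1/2}$. All these intervals lie in $\{|x_i|\le2W\}$. ∎

## C Bounds on the Partial Inverse

We enlarge $K_0$ when necessary.

**Lemma 3.** *Let $K\ge K_0$ and $J=\lceil K/4\rceil$. Then $\mathbf P=\mathbf P_0+\sum_{k>J}\beta_k\phi_k\phi_k^T$, where $\mathbf P_0$ is symmetric and, for every $y$,*
$$\sum_{k>J}|\beta_k|\lesssim K\log^2K,\qquad\|\mathbf P_0e_y\|_2+\|\mathbf G\mathbf P_0e_y\|_2\lesssim\sqrt K. \tag{11}$$
*Moreover,*
$$\|\mathbf Pe_y\|_2+\|\mathbf{GP}e_y\|_2\lesssim K,\qquad\|\mathbf Pe_y\|_1\lesssim K^{7/6}\log^2K. \tag{12}$$

*Proof.* For $k\ne m$,
$$|\lambda_k|^{-1}\le4H_K/|H_k-H_m|. \tag{13}$$
Indeed, if $\rho\ge1/(4H_K)$, we use $|\lambda_k|\ge|\lambda_k-\lambda_m|/2$. Otherwise $\lambda_k\ge1/2$.

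Let $\nu_k=1/\lambda_{\min(k,J)}$ and $\mathbf P_0=\sum_k\nu_k\phi_k\phi_k^T$. For $k\le J$, we have $H_m-H_k\ge1/2$, and also $H_K\le H_m+1$. So (13) gives $0<\nu_k\lesssim1+H_k$ for all $k$. In particular $\|\mathbf P_0e_y\|_2\lesssim\log K$. The bound on $\sum|\beta_k|$ follows from (13) and $|H_k-H_m|\ge|k-m|/K$.

Next we bound $\mathbf P_0\mathbf Ge_y$. For $1\le j\le K$, let $u(i)$ be $(i-y)j/K$ clipped to $[-1,1]$. Then
$$\|\mathbf Ge_y-u\|_2^2\le2K/j,\qquad\sum_iw_i(u(i+1)-u(i))^2\le Kj/2.$$
By Lemma 1(c), $\sum_{k\ge j}\langle\mathbf Ge_y,\phi_k\rangle^2\lesssim K/j$. Summing over dyadic ranges of $k$ gives $\|\mathbf P_0\mathbf Ge_y\|_2^2\lesssim K$.

It remains to exchange $\mathbf G$ and $\mathbf P_0$. For $k\ge1$, Lemma 1(c) gives
$$\|\mathbf G\phi_k\|_2\le2\|S\phi_k\|_2\le K/k,\qquad\|\phi_k\|_\infty^2\le k(k+1)\sum_{i<K}w_i^{-1}\lesssim\frac{k^2\log K}K.$$
The second bound uses Cauchy–Schwarz and the fact that $\phi_k$ changes sign. Also $|\nu_k-\nu_{k-1}|\le2\rho\nu_k\nu_{k-1}/k$ and $\rho\lesssim1/\log K$. By Lemma 1(b),
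$$\|(\mathbf G\mathbf P_0-\mathbf P_0\mathbf G)e_y\|_2^2\lesssim\sum_{k\ge1}\frac{K^2}{k^2}\cdot\frac{\rho^2H_k^4}{k^2}\cdot\frac{k^2\log K}K\lesssim K.$$
This proves (11).

For $k>J$, we have $\|\mathbf G\phi_k\|_2\le4$. Lemma 2 gives $\|\phi_k\|_\infty\lesssim K^{-1/4}$ and $\|\phi_k\|_1\|\phi_k\|_\infty\lesssim K^{1/6}$. Now (12) follows from (11) and the triangle inequality. ∎

## D Proof of Theorem 1

We use Assouad's argument [10]. Let $\mathbf x$ be uniform on $q$ points. At each point, the clean label has distribution $p_{\mathbf x}^+$ or $p_{\mathbf x}^-$. The *regret* of a prediction is its conditional risk minus the best conditional risk. Suppose that the two regrets of every prediction at $\mathbf x$ sum to at least $\Delta_{\mathbf x}$. Suppose also that
$$\mathrm{Hel}^2(\mathbf Np_{\mathbf x}^+,\mathbf Np_{\mathbf x}^-)\le q/(4n), \tag{14}$$
where $\mathrm{Hel}^2(p,p')=\sum_i(\sqrt{p_i}-\sqrt{p'_i})^2$.

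Changing one sign then moves the law of the sample by at most $1/4$ in $\mathrm{Hel}^2$, and hence by at most $1/2$ in total variation. Averaging over independent signs, every learner has, for some choice of signs, excess over the Bayes risk at least
$$\frac1{4q}\sum_{\mathbf x}\Delta_{\mathbf x}. \tag{15}$$
We check (14) using $\mathrm{Hel}^2(p+u,p-u)\le2\sum_iu_i^2/p_i$.

**The first term.** Take $q=d$, and let $\mathcal F$ contain all functions on these points. Let $p^\pm$ put mass $\frac12\pm\frac\varepsilon6$ on rank 1 and the rest on rank $K$. Condition (14) holds for the clean distributions, so it holds after noise. Since $\Delta_{\mathbf x}=(K-1)\varepsilon/3$,
$$\mathcal E\gtrsim K\varepsilon. \tag{16}$$

**A perturbation for the second term.** Let $K\ge K_0$. If $|\lambda|>A/K$, the second term of $\Gamma$ is at most $t/W\le K\varepsilon$, and we are done. Assume therefore that $|\lambda|\le A/K$. This implies $\rho\gtrsim1/\log K$.

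Let $I_0$ be the interval of Lemma 2(b) for $s=h$. Let $z_0$ equal $\phi$ minus its mean over $I_0$ on that interval, and zero elsewhere. We have $\sum_{I_0}\phi^2\gtrsim hA^2$ and $|\sum_{I_0}\phi|\lesssim A$, so $\|z_0\|_2^2\gtrsim hA^2$. The vector $z=z_0/\|z_0\|_2^2$ then satisfies
$$\sum_iz(i)=0,\quad\langle z,\phi\rangle=1,\quad\|z\|_2^2\lesssim\frac1{hA^2},\quad\|z\|_1\lesssim\frac1A.$$

Let $s$ be $W/t^2$ clipped to $[h,W]$. For a small absolute constant $c>0$, put
$$\delta=c\min\{W^{-1/2},\ t\sqrt s/W\},\qquad u=\delta(\phi+\lambda\mathbf Pz).$$
Then $\sum_iu(i)=0$, $\mathbf Nu=\delta\lambda z$ and $\delta|\lambda|\le cA\varepsilon\sqrt s$. By (12) and $\sqrt W\ge K^{1/4}$,
$$\|u\|_1\lesssim\delta\big(\sqrt W+K^{1/6}\log^2K\big)\lesssim c.$$
We take $c$ small enough that $\|u\|_1\le1/8$.

**The class and the distributions.** Let $I$ be the interval of Lemma 2(b) for this $s$, and put $\mathcal A=(I\cup(I-1))\cap[K-1]$. The instance space is $\mathcal A\times[d]$, so $q\asymp sd$. Let $\mathcal F$ consist of all functions with $f(a,j)\in\{a,a+1\}$. The set $\{f>a\}$ varies only on $\{a\}\times[d]$, so $\mathcal F$ has dimension at most $d$.

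At the point $(a,j)$, use $p^\pm=\pi\pm u$, where
$$\pi=|u|+\tfrac18\mathrm{Unif}(I_0)+\alpha e_a+\alpha'e_{a+1}.$$
Here $\alpha,\alpha'\ge1/4$ are chosen so that $\pi$ gives mass $1/2$ to each of $\{y\le a\}$ and $\{y>a\}$.

Under either sign, $\{y<a\}$ and $\{y>a+1\}$ each have mass at most $3/8$. So a median lies in $\{a,a+1\}$, and $\mathcal F$ contains a Bayes predictor. The conditional risk is convex, and its increment from $a$ to $a+1$ is $\pm2Su(a)$. We may therefore take $\Delta_{(a,j)}=2|Su(a)|$.

For $i\in I_0$, we have $(\mathbf N\pi)(i)\ge\rho H_{|I_0|-1}/(8|I_0|)\gtrsim1/h$, because $h\ge K^{1/3}$. Hence
$$\mathrm{Hel}^2(\mathbf Np^+,\mathbf Np^-)\lesssim h\delta^2\lambda^2\|z\|_2^2\lesssim c^2sd/n,$$
and (14) holds for small $c$.

**The resulting bound.** Since $|\phi(i)|\le|S\phi(i)|+|S\phi(i-1)|$, the average of $|S\phi|$ over $\mathcal A$ is $\gtrsim(Ws)^{-1/4}$.

The vector $\mathbf Pz$ sums to zero, so $S\mathbf Pz=\frac12(\mathbf G+\mathbf I)\mathbf Pz$. By (12), $\|S\mathbf Pz\|_2\lesssim K/A$. By Cauchy–Schwarz, the average of $\delta|\lambda||S\mathbf Pz|$ over $\mathcal A$ is $O(K\varepsilon)$. Thus (15) and (16) give
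$$\delta(Ws)^{-1/4}\lesssim\mathcal E+K\varepsilon\lesssim\mathcal E.$$
The left side equals $ct/W$ for $t\le1$, $c\sqrt t/W$ for $1\le t\le r^{1/3}$, and $cr^{1/6}/W$ for $t\ge r^{1/3}$. This is $c$ times the second term of $\Gamma$.

**Bounded $K$.** For $K<K_0$, the second term is $\asymp\min\{1,\varepsilon/|\lambda|\}$. Use the same construction with $I_0=[K]$, $\mathcal A=[K-1]$ and $u=c\min\{1,\varepsilon/|\lambda|\}\phi$. Now $\mathbf N\pi\ge1/(8K)$, $\|\mathbf Nu\|_2\le c\varepsilon$ and $\sum_a|S\phi(a)|\ge1/2$. So (14) holds for small $c$, and (15) gives the claim. ∎

## E Proof of Theorem 2

We use a standard maximal inequality [11, Theorems 2.6.7 and 2.14.1]. If a class $\mathcal G$ has pseudo-dimension at most $p\ge1$ and envelope $F$, then
$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^ng(\mathbf x_i,\tilde y_i)-\mathbb Eg\Big|\lesssim\sqrt{p\,\mathbb EF^2/n}. \tag{17}$$
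For a function $U(a,y)$, let $Z(U)$ be the left side of (17) for the class $\{U(f(\mathbf x),\tilde y):f\in\mathcal F\}$. Then $Z$ is subadditive.

**Lemma 4.**

- *(a) If $U(a,y)=\sum_{b<a}V_b(y)$, then $Z(U)\lesssim\varepsilon\big(K\max_y\sum_bV_b(y)^2\big)^{1/2}$.*
- *(b) If $U(a,y)=u(a)v(y)$, then $Z(U)\lesssim\varepsilon\|v\|_\infty\|u\|_{2,1}$, where $\|u\|_{2,1}=\sum_{l\ge0}2^{l/2}u^*(2^l)$.*

*Proof.* (a) For each $b$, the class $\mathbb I\{f(\mathbf x)>b\}V_b(\tilde y)$ has pseudo-dimension at most $d$. Apply (17), sum over $b$, and use Cauchy–Schwarz.

(b) Suppose first that $u$ has at most $s\ge1$ nonzero entries. Then $u(f(\mathbf x))$ is determined by comparing $f(\mathbf x)$ with at most $2s$ cut points. Arrange these comparisons as a binary search of depth $\ell$, with $2^\ell\le4s$.

Consider $p$ sample points. At depth $l$, the earlier outcomes divide them into at most $2^l$ groups, and each group is split at one prescribed cut. By Sauer's lemma, a group of size $p'$ has at most $(e+ep'/d)^d$ splits. By concavity, the logarithm of the total number of outcomes is at most
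$$\sum_{l<\ell}2^ld\,\log\Big(e+\frac{ep}{2^ld}\Big).$$
For $p=Bd2^\ell$, this is at most $d2^\ell\sum_{j\ge1}2^{-j}\log(e+eB2^j)$, which is below $p\log2$ for a large absolute constant $B$. So the pseudo-dimension is $O(ds)$, and (17) gives $Z(U)\lesssim\varepsilon\sqrt s\,\|u\|_\infty\|v\|_\infty$.

For general $u$, sort the entries by decreasing absolute value and apply this bound to blocks of sizes $1,2,4,\dots$ ∎

Let $K\ge K_0$. Lemma 2(a) gives
$$\|\psi_k\|_{2,1}\lesssim1\quad(k>J),\qquad\|\psi^{\rm hi}\|_{2,1}\lesssim\min\{1,(s/W)^{1/4}\}.$$
Lemma 2(b), applied at scale $W$, gives $\|\sigma\|_\infty\lesssim W^{-1/2}$ and $\|\sigma\|_2\lesssim1$.

Subtract $(\mathbf L\mathbf P_0e_y)(1)$ from $\tilde l(a,y)$, and call the result $U(a,y)$. This changes neither the minimizer nor differences of expected losses. By (2), the expected excess risk is at most
$$2\|\psi^{\rm lo}\|_\infty\|\sigma\|_\infty+2Z(U).$$
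By (1) and Lemma 3, $U$ is the sum of four parts.

1. The part $(\mathbf L\mathbf P_0e_y)(a)-(\mathbf L\mathbf P_0e_y)(1)$ has increments $V_b(y)=((\mathbf G+\mathbf I)\mathbf P_0e_y)(b)$. By (11) and Lemma 4(a), it contributes $O(K\varepsilon)$.
2. By (11) and Lemma 4(b), the part $\sum_{k>J}\beta_k\psi_k(a)\phi_k(y)$ contributes $O(\varepsilon K^{3/4}\log^2K)=O(K\varepsilon)$.
3. The part $-\psi^{\rm lo}(a)(\mathbf P\sigma)(y)$ contributes $O(K\varepsilon)$, because $|(\mathbf P\sigma)(y)|\le\|\mathbf Pe_y\|_2\|\sigma\|_2\lesssim K$.
4. The part $\lambda^{-1}\psi^{\rm hi}(a)\phi(y)$, if present, contributes $O\big(\frac tW\min\{1,(s/W)^{1/4}\}\big)$.

The expected excess risk is therefore
$$\lesssim K\varepsilon+W^{-1/2}\psi^*(s+1)+\frac tW\min\{1,(s/W)^{1/4}\},$$
with the last term absent if $s=0$. By Lemma 2(a), the last two terms total $O(t/W)$ for $s=K$, $O(\sqrt t/W)$ for $s=\lfloor W/t^2\rfloor$, and $O(A/\sqrt W)=O(r^{1/6}/W)$ for $s=0$. This proves the theorem for $K\ge K_0$.

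Let $K<K_0$. If $t>1$, then $\Gamma\gtrsim1$ and the claim is trivial. If $t\le1$, the loss is unbiased and bounded by $O(1/|\lambda|)$. Lemma 4(a) then gives excess risk $O(\varepsilon/|\lambda|)=O(\Gamma)$. ∎

## F Proof of Theorem 3

The upper bound is Theorem 2 with dimension $d+1$. Its proof does not use $n\ge d$.

Linear threshold models realize every function on the $d$ standard basis vectors of $\mathbb R^d$, so (16) applies to them.

For the second term, use a single nonzero instance and the pair $\pi\pm u$ of Appendix D, at a cut $a$ maximizing $|S\phi(a)|$. Since $\mathbf Nu=0$, condition (14) holds for every $n$. For $K\ge K_0$, we have $u=cW^{-1/2}\phi$, and Lemma 2(b) with $s=h$ gives $|S\phi(a)|\gtrsim A$. So (15) is $\gtrsim A/\sqrt W=K^{-1/2}r^{-1/3}$. For $K<K_0$, the choice $u=c\phi$ gives a positive absolute constant. ∎

## G Proof of Theorem 4

Admissibility gives $\rho_i\le1/H_{K-1}$, so
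$$\mathbb E[\,|\tilde y-y|\mid y]=\rho_y(K-1)\le K/H_{K-1}.$$
The clean and noisy risks of any predictor differ by at most this amount. Minimizing the uncorrected empirical MAE and applying Lemma 4(a) with $|V_b|=1$ proves the upper bound.

For the lower bound, take $\rho_1=1/H_{K-1}$ and $\rho_i=0$ for $i>1$. The first row $\mu$ of $\mathbf N$ is then supported on $\{2,\dots,K\}$. Put $\eta=\rho_1/6$. On a single instance, with every prediction allowed, consider
$$p=(\tfrac12+\eta)e_1+(\tfrac12-\eta)e_K,\qquad p'=(\tfrac12+\eta)\mu+(\tfrac12-\eta)e_K.$$
Both have noisy distribution $p'$.

Under $p$, prediction $a$ has regret $2\eta(a-1)$. For $a\le K/2$, we have $H_{K-1}-H_{a-1}\ge\log2$, so
$$p'(y\le a)\le(\tfrac12+\eta)(1-\rho_1\log2)\le\tfrac12-\eta.$$
Under $p'$, prediction $a$ thus has regret at least $2\eta(\lfloor K/2\rfloor+1-a)_+$. The two regrets sum to at least $2\eta\lfloor K/2\rfloor$. The samples have the same law in both cases, so every learner has expected regret at least $\eta\lfloor K/2\rfloor$ in one of them. ∎
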